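# Offline changepoint localization under distribution drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal methods give finite-sample confidence sets for a changepoint when the data on each side of the change are exchangeable. This assumption excludes even a slight trend. We present the MKS algorithm, which has the same coverage guarantee under exchangeability and keeps it when the distribution drifts within each segment at a prescribed rate. We then determine how much drift can be tolerated. For Hölder drift, the minimax expected size of a valid set has two sharp thresholds, given by a Kullback–Leibler divergence and a Chernoff information. Below the first, no method asymptotically beats one that ignores the data. Above the second, the size has the same order as without drift. We find the exact exponent in between and show that MKS attains it without knowing the size of the change. The coverage guarantee extends to multiple changepoints with no separation condition.

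## 1 Introduction

Offline changepoint localization asks for a set of indices that contains, with prescribed probability, the time at which an ordered dataset changed abruptly. Existing distribution-free methods assume that nothing else changes along the sequence. We show that localization remains possible when the distribution moves at every step, even if the accumulated movement is far larger than the change itself.

Consider, for example, a sensor whose readings wander as it ages and which at some point suffers a sudden fault. An engineer wants to date the fault. The readings are exchangeable neither before nor after it, so a method that inverts tests of exchangeability may reject the true date. The engineer may nevertheless know how fast ageing can act, and that is the information we use.

Formally, we observe real-valued $X_1,\dots,X_n$. Images or text can first be passed through a fixed score, such as a pre-trained classifier. Write $[n]=\{1,\dots,n\}$, let $P_i$ be the law of $X_i$, and let $\mathrm{KS}$ be the Kolmogorov–Smirnov distance. An unknown $\xi\in[n]$ divides the data into the segments $(X_i)_{i\le\xi}$ and $(X_i)_{i>\xi}$, with $\xi=n$ standing for no change. The *jump* is $\mathrm{KS}(P_\xi,P_{\xi+1})$.

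Fix a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A segment has *drift at most $\omega$* if its observations are independent and
$$\mathrm{KS}(P_i,P_j)\le\omega(|i-j|)\quad\text{for all } i,j \text{ in the segment.}$$
A total variation bound on the raw data implies this inequality for every fixed score.

**Assumption 1.** The law of each segment is exchangeable, or has drift at most $\omega$, or is a mixture of laws with drift at most $\omega$.

The size of the jump and the dependence between segments are unrestricted. The coverage theorem of Dandapanthula and Ramdas (2025) assumes two independent exchangeable segments, which satisfy Assumption 1 for every $\omega$. Some bound on the drift is unavoidable. Without one, independent data are compatible with every $\xi$, so any $1-\alpha$ confidence set has expected size at least $(1-\alpha)n$.

Our contributions are as follows.

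- We give a confidence set with finite-sample coverage under Assumption 1 (Theorem 1).
- We bound its expected size in finite samples (Theorem 2).
- We derive two sharp thresholds and the exact exponent of the minimax expected size under Hölder drift. The lower bounds hold for all valid methods (Theorem 3).
- We extend the coverage and size guarantees to multiple changepoints (Theorem 4).

Section 2 discusses earlier work. Sections 3 and 4 describe the algorithm and its guarantees, and Section 5 shows how to make it optimal. Section 6 treats multiple changepoints and Section 7 gives examples. All proofs are in Appendix A.

## 2 Related work

**Conformal changepoint localization.** Dandapanthula and Ramdas (2025) proved finite-sample coverage for their MCP algorithm, and Bhattacharyya and Ramdas (2025) studied its size. Hore and Ramdas (2026a) introduced CONCH and showed that it represents every set valid under segmentwise exchangeability. Hore and Ramdas (2026b) obtained intervals whose length, for i.i.d. segments, is of the order of the inverse squared signal-to-noise ratio in probability. Saha and Ramdas (2026) dispensed with independence between segments in a sequential setting.

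All of these two-sided guarantees need exchangeable segments. Peng et al. (2026, Remark 1) observe that a drift following the change puts the data outside this framework, and they describe rigorous localization in that case as open. We resolve this for abrupt changes accompanied by drift of bounded rate.

**Drifting distributions.** Bounds on the change in distribution per step go back at least to Bartlett (1992). Barber et al. (2023) bound the coverage that conformal *prediction* loses under such drift. Our sets lose no coverage, and the cost of drift appears in their size.

**Jumps in smooth signals.** Müller (1992), Loader (1996) and Spokoiny (1998) locate a discontinuity in an otherwise smooth regression function. They treat changes in the mean under assumptions on the noise. Madrid Padilla et al. (2019) estimate changes in KS distance between i.i.d. segments.

**Multiscale testing.** Several of our tools come from this literature. Kernels matched to a Hölder class, and lower bounds built from many disjoint perturbations, appear in Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Counting disjoint significant intervals is used by Fryzlewicz (2024). Testing convex hypotheses through a least favorable pair is developed by Goldenshluger et al. (2015). The exponent in Theorem 3 has the form found by Hoeffding (1965), and its Gaussian version is familiar from sparse detection (Donoho and Jin, 2004). What is new here is the least favorable pair for a jump hidden in drift, a distribution-free procedure that matches it, and the resulting minimax theory for confidence sets.

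## 3 The mirrored Kolmogorov–Smirnov (MKS) algorithm

**Definition 1 (Profiles and dictionaries).** A *profile* of length $h$ is a vector $\lambda_1\ge\dots\ge\lambda_h>0$. A *dictionary* is a finite list of entries $(\lambda,g,\nu)$, each consisting of a profile, a grid step $g\in\mathbb N$ and a weight $\nu>0$. The weights sum to at most one.

For a profile of length $h$ and a center $s$ with $h\le s\le n-h$, the *window* is the set of indices $(s-h,s+h]$. We compare observations that mirror each other about its center:
$$D_u(z)=\mathbf 1_{X_{s+u}\le z}-\mathbf 1_{X_{s+1-u}\le z},\qquad T=\sup_{z\in\mathbb R}\Big|\sum_{u=1}^h\lambda_uD_u(z)\Big|.$$
A candidate $t$ *splits* the window if $|t-s|<h$. Let $\pi_j=1/\{2j(1+\log j)^2\}$, so that $\sum_{j\ge1}\pi_j\le1$.

**Algorithm 1 (MKS).** *Input:* the data, a level $\alpha\in(0,1)$, the modulus $\omega$ and a dictionary.

1. For each entry $(\lambda,g,\nu)$ and each center that is a multiple of $g$, compute $T$ and the p-value $G(T)$ of Section 4.1.
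2. For each $t\in[n]$ and each entry, list the windows not split by $t$ in order of increasing $|s-t|$, breaking ties by $s$. Call the $j$th one *$t$-significant* if its p-value is at most $\alpha\nu\pi_j$.
3. Return $\mathcal C_{1-\alpha}=\{t\in[n]:\text{no window is } t\text{-significant}\}$.

A candidate is thus discarded when the data change somewhere else faster than drift allows. The ordering in step 2 matters. Windows near $t$ receive almost no multiplicity correction, which keeps a factor $\log n$ out of the size of the set.

## 4 Subroutines of the MKS algorithm and theoretical guarantees

### 4.1 Hypothesis testing: a p-value for each window

Let $\|\cdot\|$ be the Euclidean norm, and put
$$\omega_u=\omega(2u-1),\qquad m(\theta,x)=\cosh\tfrac\theta2+x\sinh\tfrac\theta2,\qquad V=\|\lambda\|^2\Big(1+\frac{2\log(eh)}h\Big).$$
Define $G=\min\{1,G_1,G_2\}$, where
$$G_1(x)=2\exp\Big\{-\frac{(x-\sum_u\lambda_u\omega_u-3\|\lambda\|)_+^2}{V}\Big\},\qquad G_2(x)=12h^2e^{\lambda_1-x}\prod_{u=1}^h m(\lambda_u,\omega_u)^2 .$$
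Both functions bound the tail of $T$ when the window lies inside a segment (Lemma 1), so taking their minimum needs no correction. The first gives the right exponent for small jumps, and the second for jumps of fixed size.

### 4.2 Flat profiles

Fix a reference jump size $\Delta_0>0$, which may simply be $1$, and let $i_0=\lceil\log_2\Delta_0^{-2}\rceil$. The *flat entries* are, for each $k=2^i\le n$ with $i\ge0$,
$$\lambda=(1,\dots,1)\in\mathbb R^k,\qquad g=\lceil k/8\rceil,\qquad \nu_k=\frac1{5(1+|i-i_0|)^2}.$$
Their weights sum to less than $1/2$. We write
$$\ell(\Delta)=\log(2/\alpha)+\log\big(2+|\log(\Delta/\Delta_0)|\big).$$

### 4.3 Theoretical results

**Theorem 1 (Coverage guarantee under drift).** Under Assumption 1, for every $n$, every $\xi\in[n]$ and every dictionary,
$$\mathbb P(\xi\in\mathcal C_{1-\alpha})\ge1-\alpha .$$

For a fixed dictionary the set grows with $\omega$. One can therefore report it over a range of drift rates as a sensitivity analysis.

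**Theorem 2 (Expected size).** There are universal constants $C_0,C_1$ for which the following holds. Let the dictionary contain the flat entries. Suppose the observations are independent, both segments have drift at most $\omega$, and the jump is at least $\Delta>0$. If some power of two $k\le\min(\xi,n-\xi)/4$ satisfies
$$\omega(2k)\le\Delta/8\qquad\text{and}\qquad k\Delta^2\ge C_0\{\ell(\Delta)+\log(n/k)\},\tag{1}$$
then $\mathbb E|\mathcal C_{1-\alpha}|\le C_1\ell(\Delta)/\Delta^2$.

The bound involves neither $n$ nor $\omega$. The order $\Delta^{-2}$ cannot be improved even for i.i.d. segments with known laws, as the proof of Theorem 3 recalls.

**Remark (Learning the score).** Let $\mathcal F$ be a countable class of $[0,1]$-valued scores on any sample space. Suppose that $\mathbb E\sup_{f\in\mathcal F}\sum_i\eta_iw_if(x_i)\le c_{\mathcal F}\|w\|$ for all $x$ and $w$, where the $\eta_i$ are independent uniform signs. Replace indicators of half-lines by $f\in\mathcal F$ in the definitions of $T$ and $\mathrm{KS}$. Drop $G_2$, and replace $3$ by $3c_{\mathcal F}$ in $G_1$. Theorem 1 then holds with the same proof, and the score is fitted within each window.

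## 5 How should the profile be chosen?

Theorem 2 identifies the tolerable drift only up to a constant. To find the constant, consider how a jump of size $\Delta$ can best hide. Drift alone can separate the $u$th mirrored pair by $\omega_u$. A jump, with drift working against it on both sides, may separate that pair by as little as
$$\delta_u=\Delta-2\omega(u-1).$$
Only pairs with $\delta_u>\omega_u$ are sure to distinguish the two situations.

From now on let $\omega(x)=\varepsilon x^\beta$ with $\varepsilon>0$ and $\beta\in(0,1]$. For $\omega(1)<\Delta<1$, define
$$h=\max\{u:\delta_u>\omega_u\},\qquad\Lambda=\log(n/h).$$
Let $Q_0$ be the law of independent $\pm1$ variables $(S_u,S_u')_{u\le h}$, with both members of pair $u$ having mean $\omega_u$. Define $Q_1$ in the same way with means $\delta_u$. These laws turn out to be least favorable. Their likelihood ratio $L=dQ_1/dQ_0$ suggests the profile
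$$\lambda_u^*(\Delta)=2(\operatorname{artanh}\delta_u-\operatorname{artanh}\omega_u),\qquad u\le h .$$

With $\Psi(\gamma)=-\log\mathbb E_{Q_0}L^\gamma$, define
$$I=\mathrm{KL}(Q_1\|Q_0),\qquad J=\max_{0\le\gamma\le1}\Psi(\gamma),\qquad B=\Lambda+\max_{0<\gamma\le1}\frac{\Psi(\gamma)-\Lambda}{\gamma}.$$
Here $J$ is the Chernoff information, and $B\ge0$ because $\Psi(1)=0$.

The *default dictionary* depends only on $n$ and $\omega$. Let $h_0\in(0,n)$ solve $h_0\omega(h_0)^2=\log(n/h_0)$, and take the flat entries with $\Delta_0=\omega(h_0)$. Fix an enumeration $(q_i,\gamma_i)_{i\ge1}$ of the rational points of $(0,\infty)\times(0,1]$. For every $i\le n$ with $\omega(1)<q_i\Delta_0<1$, add the entry
$$\big(\gamma_i\lambda^*(q_i\Delta_0),\ \lceil\Delta_0^{-2}\rceil,\ 2^{-i-1}\big).$$

Let $\mathcal P$ consist of the laws of independent observations with a changepoint $\xi\in[n/4,3n/4]$, drift at most $\omega$ on each side, and jump at least $\Delta$. The minimax expected size is
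$$R_n=\inf_{\mathcal C}\sup_{P\in\mathcal P}\mathbb E_P|\mathcal C|,$$
where the infimum runs over all possibly randomized sets with coverage $1-\alpha$ under Assumption 1.

**Theorem 3 (Minimax size and sharp thresholds).** Fix $\alpha$, $\beta$ and $\bar\Delta<1$. Let $\varepsilon$ and $\Delta\le\bar\Delta$ depend on $n$, with $\Lambda\to\infty$ and $h\Delta^2\asymp\Lambda$. Then there are constants $c,C>0$ such that
$$c\Delta^{-2}+ne^{-B-o(\Lambda)}\ \le\ R_n\ \le\ C\Delta^{-2}+ne^{-B+o(\Lambda)},\tag{2}$$
and MKS with the default dictionary attains the upper bound. Moreover, for every fixed $\tau>0$:

1. If $I\le(1-\tau)\Lambda$, then $R_n/n\to1-\alpha$. If $I\ge(1+\tau)\Lambda$, then $R_n/n\to0$.
2. If $J\le(1-\tau)\Lambda$, then $\Delta^2R_n\to\infty$. If $J\ge(1+\tau)\Lambda$, then $R_n\asymp\Delta^{-2}$.

The size $(1-\alpha)n$ is achieved by returning $[n]$ with probability $1-\alpha$ and the empty set otherwise. Below the first threshold, the data are therefore asymptotically useless in the worst case. The scaling $h\Delta^2\asymp\Lambda$ is the one in which both transitions occur; note that $R_n$ is nondecreasing in $\varepsilon$.

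For small jumps the answer takes a simple form.

**Corollary 1.** In the setting of Theorem 3, suppose that $\Delta\to0$ and
$$\frac{2\beta^2}{(\beta+1)(2\beta+1)}\cdot\frac{h\Delta^2}{\log(n/h)}\to r .$$
Then
$$R_n=\begin{cases}(1-\alpha+o(1))\,n,& r<1,\\[2pt] n\,(h/n)^{(\sqrt r-1)^2+o(1)},&1<r<4,\\[2pt] \Theta(\Delta^{-2}),& r>4.\end{cases}$$

## 6 Extension to multiple changepoints

Dandapanthula and Ramdas (2025) handle several changes heuristically, by first isolating them with a consistent estimator. MKS needs no such step. Let $1\le\xi_1\le\dots\le\xi_K\le n$ divide the data into segments, where repeated values and the value $n$ allow for fewer than $K$ changes. Replace step 3 of Algorithm 1 by
$$\mathcal C^K_{1-\alpha}=\{t\in[n]:\text{there are no } K \text{ pairwise disjoint } t\text{-significant windows}\}.$$
Greedy interval scheduling decides membership, so there is no search over $K$-tuples. Here $\omega$ is again a general modulus.

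**Theorem 4 (Multiple changepoints).**

(a) If every segment satisfies Assumption 1, then $\mathbb P(\xi_r\in\mathcal C^K_{1-\alpha})\ge1-\alpha$ for each $r\in[K]$. Consequently, $\mathcal C^K_{1-\alpha/K}$ contains all the changepoints with probability at least $1-\alpha$.

(b) Let the dictionary contain the flat entries. Suppose the observations are independent, every segment has drift at most $\omega$, and the jump at $\xi_r$ is at least $\Delta_r>0$. Suppose also that for each $r$ some power of two $k_r$ satisfies (1) with $\Delta=\Delta_r$, and both segments adjacent to $\xi_r$ have length at least $4k_r$. Then
$$\mathbb E|\mathcal C^K_{1-\alpha}|\le C_1\sum_{r=1}^K\frac{\ell(\Delta_r)}{\Delta_r^2}.$$

## 7 Examples

### 7.1 A small jump on a smooth trend

Let $\omega(x)=\kappa x/n$ for a fixed $\kappa>0$. This covers, for instance, a location family with bounded density whose location is a piecewise Lipschitz function of $i/n$. Write $\Delta=(a\kappa\log n/n)^{1/3}$ for a fixed $a>0$. Then $h\sim n\Delta/(4\kappa)$, $\Lambda\sim\frac13\log n$ and $r=a/4$, so Corollary 1 gives the following.

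| Jump strength | Minimax expected size |
|---|---|
| $a<4$ | $(1-\alpha+o(1))\,n$ |
| $4<a<16$ | $n^{1-(\sqrt a-2)^2/12+o(1)}$ |
| $a>16$ | $\Theta(\Delta^{-2})$ |

### 7.2 A fixed jump in fast drift

Fix $\Delta\in(0,1)$ and let $\omega(x)=ax/\log n$. The distribution may now be completely renewed on the order of $n/\log n$ times. Put $p_v=(1+\Delta)/2-v$ and $q_v=1/2+v$, and define
$$a_1=2\int_0^{\Delta/4}\Big\{p_v\log\frac{p_v}{q_v}+(1-p_v)\log\frac{1-p_v}{1-q_v}\Big\}dv,$$
$$a_2=\max_{0\le\gamma\le1}\ -2\int_0^{\Delta/4}\log\big\{p_v^\gamma q_v^{1-\gamma}+(1-p_v)^\gamma(1-q_v)^{1-\gamma}\big\}dv .$$
Riemann sums give $I/\Lambda\to a_1/a$ and $J/\Lambda\to a_2/a$. By Theorem 3, the minimax expected size is bounded for $a<a_2$. It is unbounded but $o(n)$ for $a_2<a<a_1$, and it is $(1-\alpha+o(1))n$ for $a>a_1$.

## 8 Conclusion

We extended finite-sample changepoint coverage from exchangeable segments to drifting ones, and found the exact thresholds at which Hölder drift first enlarges the confidence set and then makes it useless.

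The method has limitations. The user must supply the drift bound, and a change in slope that stays within this bound is covered but not localized. The size guarantees assume independent observations. The numerical constants in $G$ are conservative, and we have not evaluated the method empirically. We also leave open the best constant in front of $\Delta^{-2}$ in (2).

## Appendix A: Proofs of main results

We use three elementary tools.

The first is the Azuma–Hoeffding inequality (McDiarmid, 1989). If the increments of a Doob martingale for $Z$ lie, given the past, in intervals of lengths $c_i$, then for $x\ge0$,
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-2x^2\Big/\sum_ic_i^2\Big).\tag{3}$$

The second is that, for fixed $x_i,w_i$ and independent uniform signs $\eta_i$,
$$\mathbb E\sup_z\sum_i\eta_iw_i\mathbf 1_{x_i\le z}\le\|w\|.\tag{4}$$
After sorting the $x_i$, the supremum is at most the maximum of a symmetric walk $W_0=0,\dots,W_N$. Lévy's inequality states that $\mathbb P(\max_kW_k\ge x)\le2\mathbb P(W_N\ge x)$ for $x>0$. Integrating it gives $\mathbb E\max_kW_k\le\mathbb E|W_N|\le\|w\|$.

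The third is that, if $D$ is a difference of two independent indicators, then
$$\mathbb Ee^{\theta D}\le m(\theta,\mathbb ED)^2\quad\text{for all }\theta\in\mathbb R.\tag{5}$$
To see this, write $D=(S+S')/2$ for independent $\pm1$ variables. The left side equals $m(\theta,\mathbb ES)\,m(\theta,\mathbb ES')$. Since $m(\theta,\cdot)$ is affine and positive on $[-1,1]$, the AM–GM inequality gives (5).

### A.1 Coverage

**Lemma 1.** If a window lies inside a segment satisfying Assumption 1, then $\mathbb P(T\ge x)\le G(x)$ for all $x$. Hence $\mathbb P(G(T)\le y)\le y$ for $y\in[0,1]$.

*Proof.* The second claim follows from the first because $G$ is continuous and nonincreasing. Tail bounds are preserved under mixtures, so only the independent and exchangeable cases need proof.

Put $w_{s+u}=\lambda_u$ and $w_{s+1-u}=-\lambda_u$, and let $T_+=\sup_z\sum_iw_i\mathbf 1_{X_i\le z}$. Reflecting the window reverses the sign of the sum and preserves the assumption. It therefore suffices to bound the tail of $T_+$ by $G_1/2$ and by $G_2/2$.

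*Independent case, first bound.* We have $\mathbb ED_u(z)\le\omega_u$ for every $z$. Symmetrization and (4) give
$$\mathbb ET_+\le\sum_u\lambda_u\omega_u+2\|w\|\le\sum_u\lambda_u\omega_u+3\|\lambda\|.$$
Changing $X_i$ changes $T_+$ by at most $|w_i|$. Apply (3) with $\sum_ic_i^2=2\|\lambda\|^2\le2V$.

*Exchangeable case, first bound.* Condition on the multiset of values in the window, so that their arrangement is uniformly random. Swapping the members of each mirrored pair independently with probability $1/2$ preserves this law and multiplies $D_u$ by a uniform sign. Applying (4) to each half of the window gives $\mathbb ET_+\le2\|\lambda\|$.

Now reveal the positions in the order $s+1,s,s+2,s-1,\dots$, along which $|w_i|$ is nonincreasing. Consider two items that could occupy the next position $i$. Given that the first is at $i$, the second is at a uniformly random later position $j$. Swapping them couples the two conditional laws and changes $T_+$ by at most $|w_i-w_j|$. The martingale increment therefore lies in an interval whose length is the average of $|w_i-w_j|$ over later positions $j$.

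Since $|w_j|\le|w_i|$, this average can be computed exactly. Write $v=h-u+1$.

- For $i=s+u$, the $2v-1$ later weights sum to $-\lambda_u$, so the average is $\lambda_u\{1+1/(2v-1)\}$.
- For $i=s+1-u$, the later weights sum to zero, so the average is $\lambda_u$. The final increment is zero.

It follows that
$$\tfrac12\sum_ic_i^2\le\sum_u\lambda_u^2\Big(1+\frac2{h-u+1}\Big)\le V.$$
The last step is Chebyshev's sum inequality, since $\lambda_u^2$ decreases and $1/(h-u+1)$ increases in $u$. Now apply (3). For a single weighted sum, without the supremum, Barber (2024) gives a bound of this kind.

*Independent case, second bound.* The supremum defining $T_+$ is attained at $z=X_i$ for one of the $2h$ indices in the window. Fix $i$ and condition on the pair containing it, which contributes at most $\lambda_1$. Apply (5) to the other pairs. Since $m(\lambda_u,\cdot)$ is increasing and $m(\lambda_u,\omega_u)\ge1$,
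$$\mathbb Ee^{T_+}\le2he^{\lambda_1}\prod_um(\lambda_u,\omega_u)^2 .$$
Markov's inequality finishes this case.

*Exchangeable case, second bound.* Given the multiset, at most $2h$ values of $z$ matter. For each of them, the vector of indicators is uniform over binary strings with some number $k$ of ones. This is the i.i.d. Bernoulli$(k/2h)$ law conditioned on its modal count, an event of probability at least $1/(2h+1)$. By (5),
$$\mathbb Ee^{T_+}\le2h(2h+1)\prod_um(\lambda_u,0)^2\le6h^2\prod_um(\lambda_u,\omega_u)^2,$$
and Markov's inequality applies again. ∎

*Proof of Theorems 1 and 4(a).* Theorem 1 is the case $K=1$. Take $t=\xi_r$. If $t$ is excluded, there are $K$ disjoint $t$-significant windows, none of them split by $t$. Each of the other $K-1$ changepoints splits at most one of these, so one lies inside a segment. The levels $\alpha\nu\pi_j$ are deterministic and sum to at most $\alpha$. By Lemma 1 and a union bound, the probability that any window inside a segment is $t$-significant is at most $\alpha$. The simultaneous statement is a further union bound over $r$. ∎

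### A.2 Finite-sample size

In the next two lemmas the observations are independent, the jump at $\xi$ is at least $\Delta$, and the two segments adjacent to $\xi$ have drift at most $\omega$. Recall that $\delta_u=\Delta-2\omega(u-1)$.

**Lemma 2.** Consider a window inside the union of these two segments, with center $s=\xi-b$ for some $b\ge0$. There is a deterministic set $A$ such that the variables $D_u=\mathbf 1_{X_{s+u}\in A}-\mathbf 1_{X_{s+1-u}\in A}$ satisfy
$$T\ge\sum_u\lambda_uD_u,\qquad\mathbb ED_u\ge\delta_u\ \ (u>b),\qquad\mathbb ED_u\ge-\omega_u\ \ (u\le b).$$

*Proof.* The KS distance is attained on an open or closed half-line. Taking a complement if necessary, we obtain a half-line $A$ with $P_{\xi+1}(A)-P_\xi(A)\ge\Delta$. The first inequality holds for every half-line. For $u>b$, concavity of $\omega$ gives
$$\mathbb ED_u\ge\Delta-\omega(u-1-b)-\omega(u-1+b)\ge\delta_u .$$
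For $u\le b$, both indices lie in the left segment, at distance $2u-1$. ∎

**Lemma 3.** Let the dictionary contain the flat entries, and write $\ell=\ell(\Delta)$. Let $\bar k$ be a power of two such that $\omega(2\bar k)\le\Delta/8$ and both segments have length at least $2\bar k$. Call $t$ *unresolved* if no $t$-significant window lies in $(\xi-2\bar k,\xi+2\bar k]$. If $\rho\ge\bar k$ and $\bar k\Delta^2\ge C_0\{\ell+\log(\rho/\bar k)\}$, then the expected number of unresolved $t$ with $|t-\xi|\le\rho$ is at most $C_1\ell/\Delta^2$.

*Proof.* Let $d=|t-\xi|\ge2$, and let $k$ be the largest power of two not exceeding $\min(d/2,\bar k)$. Use the flat entry of length $k$ at the center $s=g\lfloor\xi/g\rfloor$. Then $b<k/8$, the window lies in the required interval, and $t$ does not split it. We claim that
$$k\Delta^2\ge C_0\{\ell+\log(d/k)\}\quad\Longrightarrow\quad\mathbb P(t\text{ is unresolved})\le e^{-k\Delta^2/16}.\tag{6}$$

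For $u\le k$ we have $\delta_u\ge3\Delta/4$ and $\omega_u\le\Delta/8$. Lemma 2 gives
$$\sum_u(\mathbb ED_u-\omega_u)\ge\frac{7k}8\cdot\frac{5\Delta}8-\frac k8\cdot\frac\Delta4\ge\frac{k\Delta}2 .$$
By (3), $T-\sum_u\omega_u\ge k\Delta/4$ except with probability $e^{-k\Delta^2/16}$. Since $\ell>1$, taking $C_0\ge576$ ensures $3\sqrt k\le k\Delta/8$. Also $V\le3k$, so on this event the p-value is at most $2e^{-k\Delta^2/192}$.

The window's rank in step 2 satisfies $j\le2(d+k/8)/g+1\le18d/k$. For $k=2^i$,
$$1+|i-i_0|\le2+\log_2(k\Delta^2)+2|\log_2(\Delta/\Delta_0)|.$$
Hence, for a universal $C$,
$$\log\frac2{\alpha\nu_k\pi_j}\le C\{\ell+\log(d/k)\}+2\log\{2+\log_2(k\Delta^2)\}.$$
The right side is at most $k\Delta^2/192$ when $C_0$ is large enough, which proves (6).

It remains to sum over $t$. If $2\le d<4\bar k$, then $k>d/4$, so (6) applies as soon as $d\Delta^2\ge4C_0(\ell+\log4)$. The candidates with $d<4\bar k$ therefore contribute at most
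$$3+\frac{8C_0(\ell+\log4)}{\Delta^2}+2\sum_{d\ge1}e^{-d\Delta^2/64}=O(\ell/\Delta^2).$$
If $4\bar k\le d\le\rho$, then $k=\bar k$ and (6) applies by hypothesis. These candidates contribute at most
$$2\rho e^{-\bar k\Delta^2/16}\le2\bar ke^{-\bar k\Delta^2/32}\le64/\Delta^2.\qquad∎$$

*Proof of Theorems 2 and 4(b).* Theorem 2 is the case $K=1$. The intervals $(\xi_r-2k_r,\xi_r+2k_r]$ are disjoint, so every retained $t$ is unresolved for at least one $r$. Apply Lemma 3 with $\bar k=k_r$ and $\rho=n$, and sum over $r$. ∎

### A.3 Proof of Theorem 3

Constants may depend on $\alpha,\beta,\bar\Delta$ and the constants in $h\Delta^2\asymp\Lambda$. All statements are for large $n$, and all error terms are uniform over $\mathcal P$.

**Step 1: preliminaries.** The scaling forces $h\to\infty$. By the definition of $h$,
$$2\omega(h-1)+\omega(2h-1)<\Delta\le2\omega(h)+\omega(2h+1),$$
so $(2+2^\beta)\omega(h)\sim\Delta$. A Riemann sum then gives
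$$\sum_{u\le h}(\delta_u-\omega_u)^2\sim h\Delta^2\int_0^1(1-y^\beta)^2dy=\frac{2\beta^2\,h\Delta^2}{(\beta+1)(2\beta+1)}.\tag{7}$$
Because $\Delta\le\bar\Delta<1$, we have $\lambda_u^*\asymp\delta_u-\omega_u$. Thus $\lambda_1^*=O(\Delta)$ and $\|\lambda^*\|^2\asymp\Lambda$.

Put $U=\sum_u\lambda_u^*(S_u+S_u')/2$ and
$$\Phi(\gamma)=\log\mathbb E_{Q_0}e^{\gamma U}=2\sum_u\log m(\gamma\lambda_u^*,\omega_u).$$
Then $L=e^{U-\Phi(1)}$ and $\Psi(\gamma)=\gamma\Phi(1)-\Phi(\gamma)$. For $\gamma\in[0,1]$, let $dQ_\gamma=L^\gamma e^{\Psi(\gamma)}dQ_0$. Under $Q_\gamma$ the signs are independent with means in $[0,\Delta]$. Uniformly in $\gamma$, therefore,
$$\mathbb E_{Q_\gamma}\log L=-\Psi'(\gamma),\qquad\operatorname{Var}_{Q_\gamma}\log L=-\Psi''(\gamma)\asymp\Lambda.\tag{8}$$

Since $\Psi(0)=\Psi(1)=0$, it follows that $|\Psi'|\le C\Lambda$ and $\Psi(\gamma)\le C\gamma\Lambda$. So the maximum defining $B$ is attained at some $\gamma^*$, and $B\ge0$ forces $\gamma^*\ge1/(C+1)$.

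Finally, let $\varphi(x)=x\omega(x)^2/\log(n/x)$ on $(0,n)$. The ratio $\varphi(x)/x$ is increasing, $\varphi(h_0)=1$ and $\varphi(h)\asymp1$. Hence $h\asymp h_0$ and $\Delta\asymp\Delta_0$.

**Step 2: the upper bound near the changepoint.** Let $\bar k$ be the largest power of two with $\bar k\le h$ and $\omega(2\bar k)\le\Delta/8$. Then $\bar k\asymp h$, $\bar k\Delta^2\to\infty$ and $\ell(\Delta)=O(1)$. By Lemma 3 with $\rho=2h$, the candidates within distance $2h$ of $\xi$ contribute $O(\Delta^{-2})$ to the expected size.

**Step 3: the upper bound far from the changepoint.** Let $F$ be the event that some $t$ with $|t-\xi|>2h$ is retained. It remains to show that $\mathbb P(F)\le e^{-B+o(\Lambda)}$.

Suppose first that the dictionary contains the profile $\lambda=\gamma\lambda^*(\Delta)$ with step $g\asymp\Delta^{-2}$, where $\gamma\le1$ and the weight of the entry are bounded away from zero. Consider its window at $s=g\lfloor\xi/g\rfloor$. Since $g=o(h)$, no far candidate splits it. The entry has at most $n/g=O(\Lambda e^\Lambda)$ windows. So this window is $t$-significant for all far $t$ once its p-value is below a deterministic level $y=e^{-\Lambda-o(\Lambda)}$.

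We claim that this happens whenever
$$T\ge\Phi(\gamma)+\Lambda+o(\Lambda),\tag{9}$$
for a suitable deterministic error term. By passing to subsequences, it suffices to treat two cases.

- If $\Delta$ is bounded below, then $h\asymp\Lambda$, so $\log(12h^2)+\lambda_1=o(\Lambda)$. The claim follows from $G_2$.
- If $\Delta\to0$, then $2\log m(\lambda_u,\omega_u)=\lambda_u\omega_u+\lambda_u^2/4+O(\Delta^4)$ and $V\sim\|\lambda\|^2=O(\Lambda)$. Thus $\Phi(\gamma)=\sum_u\lambda_u\omega_u+V/4+o(\Lambda)$. The claim follows from $G_1$, because $\sqrt{V\log(2/y)}\le V/4+\log(2/y)$ and $\|\lambda\|=o(\Lambda)$.

Take $D_u$ from Lemma 2 and let $U'=\sum_u\lambda_u^*D_u$, so that $T\ge\gamma U'$. Apply (5) with $\theta_u=-(1-\gamma)\lambda_u^*$, noting that $m(\theta_u,\cdot)$ is nonincreasing. A pair with $u>b$ contributes at most $m(\theta_u,\delta_u)^2$. A pair with $u\le b$ contributes at most $m(\theta_u,-\omega_u)^2=m(\theta_u,\delta_u)^2e^{O(\Delta^2)}$. Since $b\Delta^2=O(1)$,
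$$\mathbb Ee^{-(1-\gamma)U'}\le e^{O(1)}\,\mathbb E_{Q_1}e^{-(1-\gamma)U}=e^{\Phi(\gamma)-\Phi(1)+O(1)}.$$
On $F$, inequality (9) fails. Markov's inequality now gives
$$\log\mathbb P(F)\le\Phi(\gamma)-\Phi(1)+\frac{1-\gamma}\gamma\{\Phi(\gamma)+\Lambda\}+o(\Lambda)=-\Lambda-\frac{\Psi(\gamma)-\Lambda}\gamma+o(\Lambda).\tag{10}$$

We turn to the default dictionary. Pass to a subsequence on which $\Delta/\Delta_0$ and $\gamma^*$ converge, and fix a small $\sigma>0$. Some fixed rational pair $(q,\tilde\gamma)$ then eventually satisfies
$$\tilde\Delta:=q\Delta_0\in[(1-\sigma)\Delta,\Delta],\qquad|\tilde\gamma-\gamma^*|\le\sigma .$$
Its entry has a fixed positive weight. Every jump of size at least $\Delta$ is also at least $\tilde\Delta$, so (10) applies with $(\tilde\Delta,\tilde\gamma)$ in place of $(\Delta,\gamma)$. This replacement does not increase $h$, and it changes $\Lambda$ by $O(1)$.

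To compare the two exponents, write $\Psi(\gamma)=\sum_{u\le h}\psi(\gamma,\max(\delta_u,\omega_u),\omega_u)$, where
$$\psi(\gamma,x,x')=-2\log\sum_{\eta=\pm1}\Big(\frac{1+\eta x}2\Big)^\gamma\Big(\frac{1+\eta x'}2\Big)^{1-\gamma}.$$
This function is smooth on $[0,1]\times[0,\bar\Delta]^2$, and both $\psi$ and $\partial_x\psi$ vanish at $x=x'$. Hence $\partial_x\psi=O(\Delta)$ on the relevant range. Replacing $\Delta$ by $\tilde\Delta$ therefore changes $\Psi$ by $O(\sigma h\Delta^2)=O(\sigma\Lambda)$.

Together with $|\Psi'|\le C\Lambda$, this gives $\log\mathbb P(F)\le-B+O(\sigma\Lambda)+o(\Lambda)$. Since $\sigma$ and the subsequence were arbitrary, the upper bound in (2) follows.

**Step 4: hiding a jump among ramps.** We use independent $\pm1$ observations. Two such laws with means $x,x'$ are at KS distance $|x-x'|/2$. A segment therefore has drift at most $\omega$ exactly when its sequence of means has modulus of continuity $2\omega$.

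Let $H=\lceil(\Delta/\varepsilon)^{1/\beta}\rceil$. By Step 1,
$$H\asymp h,\qquad H>h,\qquad\omega(H)\ge\Delta,\qquad\omega_{h+1}\le\Delta .$$
Let $f(y)=\operatorname{sign}(y)\min\{\omega(2|y|),\omega_{h+1}\}$. This function has modulus $2\omega$, by subadditivity for arguments of the same sign and by concavity for arguments of opposite signs. Let $\operatorname{tri}$ be the odd, 1-Lipschitz triangle wave of period $4H$ that equals the identity on $[-H,H]$.

The *baseline* law $P^0$ has means $x_i=f(\operatorname{tri}(i-\frac12))$. It has drift at most $\omega$ on all of $[n]$, so it satisfies Assumption 1 for every value of $\xi$. Every valid set therefore obeys
$$\mathbb E_{P^0}|\mathcal C|\ge(1-\alpha)n.\tag{11}$$

Let $s$ range over the $M\asymp n/h$ multiples of $4H$ in $[n/4,3n/4]$. At each of them, $x_{s+u}=-x_{s+1-u}$, and this value equals $\omega_u$ for $u\le h$. Define $P^s$ by changing these means to $\delta_u$ and $-\delta_u$ for $u\le h$. Its jump at $s$ is $\Delta$.

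To check its drift, note that $\delta_u\le x_{s+u}$ for every $u>h$:

- If $h<u\le H$, then $\delta_u\le\delta_{h+1}\le\omega_{h+1}=x_{s+u}$.
- If $u>H$, then $\delta_u\le-\Delta\le x_{s+u}$.

So the means to the right of $s$ are $\max(x_{s+u},\delta_u)$. This is the maximum of two sequences with modulus $2\omega$, and it inherits that modulus. The left side is symmetric. Hence $P^s\in\mathcal P$.

The modified windows are disjoint. Under $P^0$, the likelihood ratios $L_s=dP^s/dP^0$ are thus i.i.d. copies of $L$ under $Q_0$. For an interval $E\subset[0,\bar L]$, put
$$\mu=Q_1(L\in E),\qquad Z=\frac1M\sum_sL_s\mathbf 1_{L_s\in E}.$$
Under $P^0$, $Z$ has mean $\mu$ and variance at most $\bar L\mu/M$. By (11) and $|\mathcal C|\le n$, every valid set satisfies, when $\mu>0$,
$$\max_s\frac{\mathbb E_{P^s}|\mathcal C|}n\ge\mathbb E_{P^0}\Big[\frac{|\mathcal C|}nZ\Big]\ge\mu\Big\{1-\alpha-\sqrt{\frac{\bar L}{M\mu}}\Big\}.\tag{12}$$

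**Step 5: the lower bound.** Define
$$I_0(\gamma)=\Psi(\gamma)-\gamma\Psi'(\gamma),\qquad I_1(\gamma)=\Psi(\gamma)+(1-\gamma)\Psi'(\gamma).$$
The derivative of $\{\Psi(\gamma)-\Lambda\}/\gamma$ is $\{\Lambda-I_0(\gamma)\}/\gamma^2$. Thus $I_0(\gamma^*)\le\Lambda$, with equality if $\gamma^*<1$. Whether or not $\gamma^*=1$, it follows that $I_1(\gamma^*)=B$.

Fix a small $\sigma>0$ and set $\gamma=\gamma^*-\sigma$. Since $I_0'=-\gamma\Psi''$ and $I_1'=(1-\gamma)\Psi''$, (8) gives
$$I_0(\gamma)\le(1-c\sigma)\Lambda,\qquad I_1(\gamma)\le B+C\sigma\Lambda .$$
Take $E=\{x:|\log x+\Psi'(\gamma)|\le\Lambda^{2/3}\}$ and $\bar L=\max E$. By (8) and Chebyshev's inequality, $Q_\gamma(L\in E)\to1$. Therefore
$$\mu=e^{-\Psi(\gamma)}\,\mathbb E_{Q_\gamma}\big[L^{1-\gamma}\mathbf 1_{L\in E}\big]=e^{-I_1(\gamma)+o(\Lambda)},\qquad\frac{\bar L}{M\mu}=e^{I_0(\gamma)-\Lambda+o(\Lambda)}\to0 .$$
By (12), $R_n\ge ne^{-B-C\sigma\Lambda-o(\Lambda)}$. Since $\sigma$ is arbitrary, $R_n\ge ne^{-B-o(\Lambda)}$.

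The other term comes from the usual two-point argument. Take i.i.d. segments of signs with means $-\Delta$ and $\Delta$, and let $\xi=\lfloor n/2\rfloor$. The laws with changepoints $\xi$ and $t$ have KL divergence at most $C|t-\xi|\Delta^2$. Coverage at $t$ and Pinsker's inequality give $\mathbb P(t\in\mathcal C)\ge(1-\alpha)/2$ whenever $|t-\xi|\le c\Delta^{-2}$. As $\Delta^{-2}=o(n)$, this yields $R_n\ge c'\Delta^{-2}$. Averaging the two lower bounds proves (2).

**Step 6: the thresholds.**

- If $I\le(1-\tau)\Lambda$, use (12) with $E=[0,e^{(1-\tau/2)\Lambda}]$. By (8) at $\gamma=1$ we have $\mu\to1$, and also $\bar L/M\to0$. So $R_n\ge(1-\alpha-o(1))n$. The set that ignores the data gives $R_n\le(1-\alpha)n$.
- If $I\ge(1+\tau)\Lambda$, Taylor's theorem gives $\Psi(\gamma)\ge(1-\gamma)I-C(1-\gamma)^2\Lambda$. A fixed $\gamma$ close enough to one shows that $B\ge c\Lambda$. So $R_n=o(n)$ by (2).
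- If $J\le(1-\tau)\Lambda$, then $B\le(1-\tau)\Lambda$. Since $n=he^\Lambda$, (2) gives $\Delta^2R_n\ge h\Delta^2e^{\tau\Lambda/2}\to\infty$.
- If $J\ge(1+\tau)\Lambda$, then $B\ge(1+\tau)\Lambda$. Hence $\Delta^2ne^{-B+o(\Lambda)}=O(\Lambda e^{-\tau\Lambda/2})\to0$, and $R_n\asymp\Delta^{-2}$. ∎

*Proof of Corollary 1.* When $\Delta\to0$, we have $\lambda_u^*\sim2(\delta_u-\omega_u)$ uniformly in $u$, and each sign has variance $1-o(1)$ under $Q_\gamma$. By (7) and (8), $-\Psi''=(2r+o(1))\Lambda$ uniformly on $[0,1]$. Since $\Psi(0)=\Psi(1)=0$, it follows that $\Psi(\gamma)=\gamma(1-\gamma)(r+o(1))\Lambda$ and
$$\frac I\Lambda\to r,\qquad\frac J\Lambda\to\frac r4,\qquad\frac B\Lambda\to\max_{0<\gamma\le1}(1-\gamma)\Big(r-\frac1\gamma\Big)=(\sqrt r-1)_+^2 .$$
The cases $r<1$ and $r>4$ follow from parts 1 and 2 of Theorem 3. For $1<r<4$ the exponent is less than one, so the second term of (2) dominates $\Delta^{-2}=o(h)$. ∎
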